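# Nearly Tight Iteration Bounds for Weight Balancing with Exchanges in Community Kernel Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—The algorithm WEBA of Wang, Lou, Tang and Hopcroft seeks a community kernel of size $k$ by moving weight between two vertices at a time. For an undirected graph with $m$ edges and maximum degree $D$, their error bound states that $\max\{4k^3D^5/\varepsilon^2,\,2mkD^3/\varepsilon\}$ iterations bring the objective within $\varepsilon$ of its limit. We show that, under WEBA's rule for choosing the pair, no bound depending only on the graph, $k$ and $\varepsilon$ is valid.

We then give two other rules. From any 0/1 weights, which is how WEBA starts, both converge monotonically to a stationary point. The first keeps WEBA's step sizes and needs $O(kD^2+\log(1/\varepsilon))$ iterations. The second is randomized, may also exchange two weights, and needs $O(kD\log(D+1)+\log(1/\varepsilon))$ iterations in expectation. A fractional start adds one step per fractional weight to these bounds, provided those steps may be taken on ties. For 0/1 starts, small $\varepsilon$, and $k,D$ above absolute constants, a refined form of the second bound is optimal among all rules using the same steps, up to a factor logarithmic in the clique number. As in the original bound, the error is measured against the limit of the run, not the global maximum.

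## I. INTRODUCTION

When a fixed budget is spread over many items, the smallest possible adjustment takes from one item and gives to another. Support vector machines are trained in this way [2], and gossip protocols compute averages in this way [3]. Wang et al. [1] applied the same principle to social networks. Their weight-balanced algorithm WEBA spreads $k$ units of weight over the users and shifts it toward users with heavier neighborhoods. Two questions arise: "how many shifts are needed before the objective has nearly reached its final value?" and "how much does the choice of the pairs matter?"

Theorem 3 of [1] addresses the first question. It asserts that, from any assigned weights, the objective is within $\varepsilon$ of its limit after

$$\max\{4k^3D^5/\varepsilon^2,\ 2mkD^3/\varepsilon\}$$

iterations. Such a guarantee is delicate because the objective is not concave. A run can make smaller and smaller steps for a long time and then find a large improvement.

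**Contributions.** Let $\omega\le D+1$ be the clique number of the undirected input graph, and let $h=\min\{k-1,D\}$.

- The bound above fails for WEBA's own selection rule, on a fixed graph with 14 vertices (Theorem 1). The rule therefore has to be changed.
- From 0/1 weights, changing only the selection rule gives convergence to a stationary point, with error $\varepsilon$ after $O(\omega kh+\omega\log\omega+\log(1/\varepsilon))$ iterations (Theorem 2(a)).
- If a step may also exchange two weights, the expected number of iterations drops to $O((kh+\omega)\log\omega+\log(1/\varepsilon))$ (Theorem 2(b)).
- For $k\ge16$, $D\ge5$, $\omega\ge3$ and $\varepsilon\le1/(2\omega)$, every rule that converges to a stationary point by these two kinds of steps needs $\Omega(kh+\omega+\log(1/\varepsilon))$ iterations in the worst case (Theorem 3).

Both upper bounds extend to any start with $\varphi$ fractional weights. The price is at most $\varphi$ initial steps, which may be taken on ties.

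## II. PROBLEM DEFINITION

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices and $m\ge1$ edges, and let $1\le k\le n$ be an integer. Write $a_{uv}=1$ if $uv\in E$ and $a_{uv}=0$ otherwise. For $X\subseteq V$, let $e(X)$ count the edges inside $X$, let $d_X(v)$ count the neighbors of $v$ in $X$, and let $w(X)=\sum_{v\in X}w(v)$.

Weights $w\in[0,1]^V$ are *feasible* if $w(V)=k$. The objective and the neighboring weights of [1] are

$$L(w)=\sum_{uv\in E}w(u)w(v),\qquad nw(u)=\sum_v a_{uv}w(v).$$

Moving an amount $\delta$ from a donor $v$ to a receiver $u$ changes $L$ by

$$\delta\,(nw(u)-nw(v))-a_{uv}\delta^2. \tag{1}$$

We call $nw(u)-nw(v)$ the *gap* of the pair $(u,v)$.

**Definition 1 (Steps).** A pair $(u,v)$ is *admissible* if $w(u)<1$, $w(v)>0$ and its gap is positive. Weights with no admissible pair are *stationary*.

- A *standard step* on an admissible pair moves $\delta=\min\{1-w(u),w(v)\}$ if $uv\notin E$, and $\delta=\min\{1-w(u),w(v),\text{gap}/2\}$ if $uv\in E$.
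- An *exchange* applies to an adjacent admissible pair whose gap equals $w(v)-w(u)$. It interchanges the two weights, so it moves twice the standard amount.
- A *tied step* moves $\min\{1-w(u),w(v)\}$ on a non-adjacent pair with gap zero.

By (1), none of these steps decreases $L$. One step is one iteration, and $w_t$ denotes the weights after $t$ steps. If a run stops, $w_t$ stays at its last value.

WEBA starts from a set found by the GREEDY algorithm of [1]. It repeatedly takes a standard step with the largest $\delta$, and it stops exactly at stationary weights. At such weights, $w(u)<w(v)$ implies $nw(u)\le nw(v)$, which is the weighted form of the kernel property in [1].

**Problem (Pair Selection).** Choose the steps so that $w_t$ converges to stationary weights $w^*$ and $L(w^*)-L(w_t)\le\varepsilon$ holds as early as possible.

Call a step *saturating* if it moves $\min\{1-w(u),w(v)\}$. A standard step is saturating whenever

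$$uv\notin E\quad\text{or}\quad \text{gap}\ge(1-w(u))+w(v). \tag{2}$$

**Definition 2 (Cell).** Let $S,F\subseteq V$ be disjoint, and put $f=|F|$ and $r=k-|S|$. The pair $(S,F)$ is a *point cell* if $f=r=0$. It is a *proper cell* if $0<r<f$, the set $F$ is a clique, and all vertices of $F$ have the same number $d$ of neighbors in $S$. A cell contains the feasible weights that equal 1 on $S$ and 0 outside $S\cup F$. Its *center* $c$ is the member that is constant on $F$.

**Observation.** In a proper cell, $nw(y)=d+r-w(y)$ for $y\in F$. Hence any two vertices of $F$ with different weights form an admissible pair. The standard step *averages* their weights, and an exchange is also allowed. With $\ell=e(S)+rd+\binom r2$, we have

$$L(w)=\ell+\frac12\sum_{y\in F}w(y)(1-w(y)),\qquad L(c)-L(w)=\frac12\sum_{y\in F}\Big(w(y)-\frac rf\Big)^2. \tag{3}$$

Thus $L$ has the same value at all 0/1 members of a cell. We call this value the *level* of the cell. It counts the edges inside a $k$-set, so it is an integer in $[0,kh/2]$.

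## III. ALGORITHMS

### A. Basic Principles

We first show why the largest-$\delta$ rule has to be replaced.

**Theorem 1.** *There is a graph on 14 vertices with the following property for $k=5$. For every $T$ there are feasible initial weights from which every run of the largest-$\delta$ rule satisfies*

$$\lim_{t\to\infty} L(w_t)-L(w_T)>\tfrac12 .$$

*For every $T$, the same inequality also holds from an output of GREEDY, under a suitable choice among pairs with equal $\delta$.*

*Proof:* Take a clique $F=\{x,y,a_1,a_2,a_3\}$, a triangle $\{s,s',s''\}$, and two vertices $u,v$. Join $u$ to $F\setminus\{y\}$, join $v$ to $F\setminus\{x\}$, and join $s$ to $x,u,v$. Attach two leaves to $v$ and two leaves to $y$.

Suppose that $s,s',s'',v$ have weight 1 and that $w(F)=1$. Then

$$nw(p)=2-w(p)\ \ (p\in F),\qquad nw(u)=2-w(y),\qquad nw(v)=2-w(x).$$

The triangle has $nw\ge2$ and the leaves have $nw\le1$, so they lie in no admissible pair. Apart from $(u,v)$, the admissible pairs are of three kinds:

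- pairs inside $F$, for which $\delta$ is half the difference of the weights;
- pairs $(u,p)$ with $p\in F$, for which $\delta=(w(p)-w(y))/2$;
- pairs $(p,v)$ with $p\in F$, for which $\delta=(w(x)-w(p))/2$.

While $w(x)\le w(y)$, the pair $(u,v)$ is not admissible, and averaging a heaviest with a lightest vertex of $F$ is a largest-$\delta$ step. Every largest-$\delta$ step has this form if, in addition, $y$ is not lightest and $x$ is not heaviest.

Say that the weights are *triggered* if $w(x)>w(y)$ and all weights in $F$ are at most $1/4$. The next step is then $(u,v)$, with $\delta=1$. After it, $nw(x)=3-w(x)$, and the pairs $(x,s')$ and $(x,s'')$ have $\delta=1-w(x)\ge3/4$. Every other admissible pair has its donor in $F$, or is an adjacent pair with donor $u$ and gap below 1. So it has $\delta<1/2$. The following step therefore gains $(1-w(x))^2>1/2$. It remains to delay the trigger.

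We may assume that $T\ge2$ is even. Put $\sigma_t=(-1/2)^t/10$ and $\beta=(1+\frac32\sigma_T)/5$. Start from

$$w(y)=\beta,\qquad w(x)=\beta-\tfrac32\sigma_T,\qquad (w(a_i))_i=(\beta+2\sigma_0,\ \beta-\sigma_0,\ \beta-\sigma_0).$$

By induction, at each time $t\le T$ the $a_i$ carry $\beta+2\sigma_t,\beta-\sigma_t,\beta-\sigma_t$ in some order. Indeed, for $t<T$ the lightest $a_i$ has weight at most $\beta-4\sigma_T$ and the heaviest exceeds $\beta$, so these two are averaged. At time $T$ the lightest vertex is $x$, and it is averaged with the vertex of weight $\beta+2\sigma_T$. Now $w(x)=\beta+\sigma_T/4$, and the weights are triggered.

For the second claim, recall that GREEDY repeatedly adds a vertex with the most neighbors in the current set, preferring higher degree. From $s'$ it adds $s,s'',v,y$. So $w(y)=\frac15+4\tau$ and the rest of $F$ has weight $\frac15-\tau$, where $\tau=\frac15$. Average the pairs

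$$ya_1,\quad ya_2,\quad a_1a_3,\quad xa_1,\quad xa_2,\quad a_1a_3 .$$

Each consists of a heaviest and a lightest vertex, $w(x)\le w(y)$ holds throughout, and the result has the same form with $\tau/16$ in place of $\tau$. Repeat this block $T$ times. Then averaging $yx$ and $ya_1$ triggers the weights. ∎

The proof in [1] uses that the weights are near their limit once every available $\delta$ is small. This is the step that fails in the example.

Our algorithms instead maintain a cell containing the current weights, and test whether the *center* of that cell is stationary. If it is, they commit to it as the limit. Otherwise they enlarge the clique or raise the level.

### B. Moving Between Cells

**Lemma 1.** *From feasible weights with $\varphi$ fractional entries, at most $\varphi$ standard or tied steps lead into a cell.*

*Proof:* Let $S$ be the current set of vertices of weight 1, and let $F$ be the current set of fractional vertices. If two vertices of $F$ are non-adjacent, take a step on them in a direction with nonnegative gap. If $F$ is a clique and $d_S(u)>d_S(v)$ for some $u,v\in F$, the gap of $(u,v)$ is at least $1+w(v)-w(u)$. Take the standard step, which is saturating by (2). Each step reduces $|F|$. When neither case applies, $(S,F)$ is a cell. ∎

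**Point cells.** If a point cell $(S,\emptyset)$ is not stationary, there are $u\notin S$ and $v\in S$ with $d_S(u)>d_S(v)$. One of two operations applies.

- SWAP. If $d_S(u)-d_S(v)>a_{uv}$, the standard step has $\delta=1$ and leads to a point cell of higher level.
- OPEN. Otherwise $uv\in E$ and $d_S(u)=d_S(v)+1$. Then $(S\setminus\{v\},\{u,v\})$ is a proper cell of the same level that contains the current weights.

**Proper cells.** Fix a proper cell and a vertex $v\notin F$. Let $X$ be the set of non-neighbors of $v$ in $F$. To treat both sides at once, put

$$
\begin{aligned}
z&=w, & b&=d_S(v)-d &&\text{if } v\notin S,\\
z&=1-w, & b&=d-d_S(v)+|X|-1 &&\text{if } v\in S.
\end{aligned}
$$

In the second case, moving $z$ in one direction means moving $w$ in the other. Inside the cell, $z(v)=0$ and $\rho=z(F)$ is an integer with $0<\rho<f$. Put $q=\rho/f$.

Consider any weights that agree with the cell outside $F\cup\{v\}$. For $y\in F$,

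$$nw(y)=d+w(F)-w(y)+a_{vy}\big(w(v)-\mathbf 1_{v\in S}\big),\qquad nw(v)=d_S(v)+w(F)-w(X).$$

In both cases, the gap for moving $z$ from $y$ to $v$ is therefore

$$b-z(X)+z(y)-a_{vy}z(v). \tag{4}$$

At the center, (4) equals $b-q(|X|-1)$. If this is nonpositive for all $v\notin F$, the center is stationary: $nw$ is constant on $F$, no smaller on $S$, and no larger elsewhere. Otherwise some $v$ has $b>q(|X|-1)$. Since $b$ is an integer and $0<q<1$, one of two operations applies.

- ENLARGE. If $b=0$, then $X=\emptyset$. The pair $(S\setminus\{v\},F\cup\{v\})$ is a proper cell containing the old one, so it has the same level.
- RAISE. If $b\ge1$, pick $x\in X$ and put $P=X\setminus\{x\}$, or put $P=\emptyset$ if $X=\emptyset$. Let $Q=F\setminus P$, and note that $b>q|P|$. Then perform three stages.
  1. *Prepare.* Reach $z(P)<b$ by steps inside the cell, as described in Section III-C.
  2. *Fill.* Move $z$ to $v$ until $z(v)=1$, taking from $x$ first, then from $P$, then from $F\setminus X$.
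  3. *Sort.* Move $z$ from $X$ to $F\setminus X$ until $z=0$ on $X$ or $z=1$ on $F\setminus X$.

Within Fill and within Sort, a donor is kept until it is empty and a receiver is kept until it is full.

**Lemma 2.** *Suppose $z(P)<b$. Then Fill and Sort consist of at most $2f$ saturating standard steps. They end in a cell that depends only on $(S,F)$ and $v$:*

*(i) if $\rho\le|Q|$, its clique is $F\setminus X$ and carries $z$-mass $\rho-1$, except that it is a point cell when this mass is $0$ or $|F\setminus X|$;*

*(ii) if $\rho>|Q|$, its clique is $X$ and carries $z$-mass $\rho-|Q|$.*

*The level increases by $g=\min\{b,\ b-\rho+|Q|\}\ge1$.*

*Proof:* By (4), the gap from $x$ to $v$ is $b-z(P)>0$. Once $x$ is empty we have $z(X)<b$, so the other donors in $X$ also have positive gap. None of them is adjacent to $v$. Once $X$ is empty, a donor $y\in F\setminus X$ has gap at least $1-z(v)+z(y)$. All these steps are saturating by (2), and $v$ becomes full because $\rho\ge1$.

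Now let $y\in X$ and $y'\in F\setminus X$. Subtracting two instances of (4) shows that the gap from $y$ to $y'$ is $1-z(y')+z(y)$. So the steps of Sort are saturating too. Each of the two stages has at most $f$ steps.

The mass left in $F$ is $\rho-1$, and $|Q|=|F\setminus X|+1$ when $X\ne\emptyset$. This gives (i) and (ii). The vertices of the remaining clique are adjacent to all the rest of $F$ and have the same adjacency to $v$. Hence they have equally many neighbors in the new set $S$, and we obtain a cell.

To find its level, suppose $X\neq\emptyset$. Take a 0/1 member of the old cell with $z(x)=1$ and $z(P)=\max\{0,\rho-|Q|\}$. Moving one unit from $x$ to $v$ gives a 0/1 member of the new cell. By (1) and (4), the gain is $b-z(P)=g$. If $X=\emptyset$, moving one unit to $v$ from a full vertex of $F$ gains $(b+1)-1=g$. Finally, $b>q|P|$ implies

$$b-\rho+|Q|>(1-q)|Q|>0, \tag{5}$$

so the integer $g$ is positive. ∎

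### C. Cell-Guided Algorithms

The deterministic algorithm CELL-A prepares by averaging. While some $y\in P$ has $z(y)>q$ and some $y'\in Q$ has $z(y')<q$, it averages these two vertices.

The randomized algorithm CELL-X prepares by exchanges. While $z(P)\ge b$, it exchanges a largest $z$-value of $P$ with a smallest $z$-value of $Q$. It picks $x$, breaks ties, and orders the vertices within each group of donors or receivers uniformly at random.

```
Input: G, k and feasible weights w
enter a cell (S, F) by Lemma 1
CELL-X only: permute the weights on F uniformly, using exchanges
while the center of (S, F) is not stationary do
    if F is empty then SWAP or OPEN
    else ENLARGE if possible, and RAISE otherwise
    CELL-X only: after OPEN or ENLARGE, exchange the weight of v
        with that of a uniformly random vertex of the new clique
average the weights on F by Lemma 3
```

Algorithm 1: CELL-A and CELL-X. Operations on two equal weights are skipped.

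The vertices defining each operation on cells are chosen by a fixed order on $V$. By Lemma 2, the sequence of cells is then deterministic, even for CELL-X. The loop terminates, because every operation increases the level, or keeps the level and increases $f$.

The cells are cheap to compute. An enlargement does not change $b$ for vertices adjacent to the whole enlarged clique, so one scan finds all enlargements of a level. The entire sequence of cells after Lemma 1 thus takes $O((kh+1)(n+m))$ arithmetic operations.

**Theoretical analysis.** The last line of the algorithm uses the following auxiliary fact.

**Lemma 3.** *For $f\ge2$ numbers $w_1,\dots,w_f\in[0,1]$ with mean $p$, there is an explicit sequence of pairwise averagings such that, for every $t\ge0$, once $f(\log_2f+16)+t$ averagings have been made or the sequence has ended, $\frac12\sum_i(w_i-p)^2\le2^{-t/32}$.*

*Proof:* See Appendix. ∎

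The main work is to bound the loop of CELL-X. A single level may involve about $\omega$ enlargements, but each unit of level costs only $O(\log\omega)$ steps on average.

**Lemma 4.** *Let $\Lambda=1+\ln\omega$. The initial permutation and the loop of CELL-X take at most $(19kh+10\omega)\Lambda$ steps in expectation.*

*Proof:* Let $N$ denote the current number of fractional weights. Only Fill and Sort change $N$. For a given RAISE, let $\Delta N$ be the decrease of $N$, which may be negative. Let $\Gamma\le kh/2$ be the total increase of the level. Summing over all RAISE operations,

$$\sum\Delta N\le\omega,\qquad \sum g\le\Gamma. \tag{6}$$

*1) Symmetry.* We claim that, between passes of the loop, the distribution of the weights is invariant under permutations of $F$. This holds after the initial permutation, which takes at most $\omega$ exchanges. The random exchange after OPEN or ENLARGE extends a uniform permutation to the larger clique. A RAISE preserves invariance under permutations of $X$ and of $F\setminus X$, and its new clique is one of these sets or is empty. This proves the claim. Since $x$ is chosen independently of the weights, the invariance before Prepare also holds conditionally on $x$.

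*2) Notation for one RAISE.* In case (i) of Lemma 2, put $Z=P$ and $\zeta=z$. In case (ii), put $Z=Q$ and $\zeta=1-z$. Let $s=|Z|$ and $\mu=\zeta(F)$. By $b>q|P|$ and (5), in both cases

$$g>\mu s/f,\qquad \mu+s\le f,\qquad z(P)<b\iff\zeta(Z)<g. \tag{7}$$

Prepare therefore exchanges a largest $\zeta$-value of $Z$ with a smallest one of $F\setminus Z$, until $\zeta(Z)<g$. By (7), each outgoing value exceeds $\mu/f$ and each incoming value is below $\mu/f$. So only original values leave $Z$, they leave in nonincreasing order, and Prepare terminates.

*3) Cost of Fill and Sort.* Consider one of these stages, and let $\theta$ be the mass it moves. Every step finishes a donor or a receiver, and at the end at most one touched vertex is unfinished. At most $2\theta$ finished vertices were integral at the start, since each gave or received a whole unit. The other finished vertices went from fractional to integral. Hence the number of steps is at most $2\theta+1$ plus the decrease of $N$ in this stage.

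Fill has $\theta=1$. Sort has $\theta<g$, for the following reasons. In case (i), $z(X)<b+1=g+1$ before Fill, and Fill takes from $X$ first. In case (ii), $z(X)\ge2$, so Fill does not touch $F\setminus X$, and the free room there is at most $\zeta(Q)<g$. The two stages together thus take at most

$$\Delta N+2g+4\le\Delta N+6g$$

steps. A SWAP takes one step and gains at least 1. So all Fill, Sort and SWAP steps number at most $\omega+6\Gamma$.

*4) Cost of Prepare.* Let $A$ and $A'$ count the vertices of $Z$ with $\zeta>0$ before and after Prepare. Let $M$ be the value of $\zeta(Z)$ before Prepare, and let $\nu$ be the number of exchanges. Then $\nu\le A\le A'+\nu$.

Suppose $\nu\ge1$, and let $\tau$ be the last outgoing value. Then $\nu\tau\le M$. Just before the last exchange, $Z$ carried mass at least $g$ in entries of size at most $\tau$, so $A'+1\ge g/\tau$. Thus $\nu\le(A'+1)M/g$, which also holds when $\nu=0$. It follows that

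$$A'+1\ge \frac{Ag}{g+M}. \tag{8}$$

For $y\in Z$, symmetry and (7) give

$$\mathbb E[M\mid\zeta(y)>0]\le1+\frac{(s-1)\mu}{f-1}\le1+g\le2g .$$

Write $A$ as a sum of indicators over $y\in Z$, and apply Jensen's inequality to the convex function $M\mapsto g/(g+M)$. Then (8) yields $\mathbb E[A'+1]\ge\mathbb E[A]/3$.

On the other hand, every vertex of $Z\setminus\{x\}$ is integral after Sort. Fill and Sort make at most two integral vertices fractional. So after Prepare, $Z$ has at most $\Delta N+3$ fractional vertices. It also has at most $g-1$ vertices with $\zeta=1$. Hence $A'+1\le\Delta N+g+3\le\Delta N+4g$. By (6),

$$\sum\mathbb E[\nu]\le\sum\mathbb E[A]\le3\omega+12\Gamma. \tag{9}$$

*5) Cost of OPEN and ENLARGE.* Define the potential

$$\Psi=N\ln\frac\omega f-\ln\binom fr$$

for proper cells, and $\Psi=0$ for point cells. Then $|\Psi|\le\omega$.

OPEN costs $1/2$ step in expectation and lowers $\Psi$ by $\ln2$. Before an ENLARGE, at most $\rho+N$ vertices of $F$ have $z>0$. Its conditional expected cost is therefore at most

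$$\frac{N}{f+1}+\frac{\rho}{f+1}\le N\ln\frac{f+1}f+\ln\frac{f+1}{f+1-\rho}.$$

Since $\binom fr=\binom f\rho$, the right side is exactly the decrease of $\Psi$. It remains to bound the increase of $\Psi$ during a RAISE.

Consider the first term of $\Psi$. If the new cell is a point cell, this term does not increase. Otherwise the new clique has size $f'$ with $f-s-1\le f'\le f$. The inequality $\ln(1/\xi)\le(1-\xi)(1+\ln(1/\xi))$ for $0<\xi\le1$ gives $\ln(f/f')\le\Lambda(s+1)/f$. As $N$ grows by at most 2, the first term grows by at most $\Lambda(Ns/f+3)$. By symmetry, $\mathbb E[Ns/f]\le\mathbb E[A]$.

Now consider the second term. The old binomial coefficient is $\binom f\mu$. By Lemma 2, the new one is

- $\binom{f-s-1}{\mu-1}$ in case (i) with $X\ne\emptyset$;
- $\binom f{\mu-1}$ when $X=\emptyset$, so that $s=0$;
- $\binom{f-s+1}{\mu+1}$ in case (ii).

Each of these is at least $\binom{f-s}\mu/f$. The ratio

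$$R=\binom f\mu\Big/\binom{f-s}\mu=\frac{f!\,(f-s-\mu)!}{(f-s)!\,(f-\mu)!}=\prod_{i=0}^{\mu-1}\Big(1+\frac s{f-s-i}\Big)$$

is symmetric in $\mu$ and $s$, so to bound it we may assume $\mu\le s$. If $s\ge f/3$, then $\ln R\le\mu\ln f\le3(\mu s/f)\ln f$. If $s<f/3$, every factor is at most $1+3s/f$, so $\ln R\le3\mu s/f$. By (7), the second term grows by at most $3g\Lambda+\ln f\le4g\Lambda$.

A RAISE thus increases $\mathbb E[\Psi]$ by at most $\Lambda(\mathbb E[A]+7g)$. By (9), all OPEN and ENLARGE operations cost at most $2\omega+\Lambda(3\omega+19\Gamma)$ steps in expectation.

Adding the costs from parts 1, 3, 4 and 5 gives at most

$$7\omega+18\Gamma+\Lambda(3\omega+19\Gamma)\le\Lambda(10\omega+37\Gamma).$$

The lemma follows from $\Gamma\le kh/2$. ∎

We can now state the main result.

**Theorem 2.** *Start from any feasible weights with $\varphi$ fractional entries. Both algorithms converge to stationary weights $w^*$ and never decrease $L$. For each run there is a number $T$ such that, for all $0<\varepsilon\le1$,*

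$$L(w^*)-L(w_t)\le\varepsilon\qquad\text{whenever}\qquad t\ge\varphi+T+\omega(\log_2\omega+16)+32\log_2\frac1\varepsilon .$$

*Tied steps occur only among the first $\varphi$ steps. Apart from these:*

*(a) CELL-A uses only standard steps, and $T\le\frac32\,\omega kh$;*

*(b) CELL-X uses only standard steps and exchanges, and $\mathbb E[T]\le(19kh+10\omega)(1+\ln\omega)$.*

*Proof:* Let $T$ count the steps after Lemma 1 and before the last line of Algorithm 1. The loop ends in a cell whose center $w^*$ is stationary. If this is a point cell, the run has reached $w^*$. Otherwise, convergence and the error bound follow from (3) and Lemma 3.

For (a), consider Prepare in CELL-A. Call a vertex *bad* if it lies in $P$ and has $z>q$, or lies in $Q$ and has $z<q$. Each averaging involves two bad vertices and leaves at most one of them bad, so there are at most $f$ averagings. At the end, either $z\le q$ on $P$ or $z\ge q$ on $Q$. Since $z(F)=qf$, both alternatives give $z(P)\le q|P|<b$.

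By Lemma 2, a RAISE therefore takes at most $3\omega$ steps. A SWAP takes one step, while OPEN and ENLARGE take none. The level increases at most $kh/2$ times, which proves (a).

Part (b) is Lemma 4. ∎

For a start produced by GREEDY we have $\varphi=0$, so every step is taken on a pair that satisfies WEBA's relaxation conditions. Substituting $h\le D$ and $\omega\le D+1$ gives the bounds in the abstract.

## IV. LOWER BOUND

**Theorem 3.** *Let $k\ge16$, $D\ge5$, $3\le\omega\le D+1$ and $0<\varepsilon\le1/(2\omega)$. There are a graph with maximum degree at most $D$ and clique number at most $\omega$, and 0/1 initial weights, with the following property. Every sequence of standard steps and exchanges that converges to stationary weights $w^*$ needs*

$$\Omega\big(kh+\omega+\log(1/\varepsilon)\big)$$

*steps to reach $L(w^*)-L(w_t)\le\varepsilon$. The implied constant is absolute.*

*Proof:* It suffices to give one instance for each of the three terms.

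*The term $kh$.* Put $B=2\lfloor k/8\rfloor$ and $J=\min\{\lfloor k/8\rfloor-1,\lfloor(D-3)/2\rfloor\}\ge1$. Define a graph on $\mathbb Z$ by joining consecutive integers and adding, for $i=1,\dots,J$, the edges

$$\{y-(2i+1+B),\,y\}\ \text{ for } y\le iB,\qquad \{y-(2i+1),\,y\}\ \text{ for } y>(i-1)B .$$

The $2J+1$ edge lengths are distinct, odd and at most $k/2$. So the graph is simple and bipartite.

For each $i$, the left endpoints of the two families partition $\mathbb Z$. Hence every vertex has exactly $\theta=J+1$ larger neighbors. A vertex $y$ has $\theta+1$ smaller neighbors if $1\le y\le JB$, and $\theta$ otherwise. All degrees are at most $2J+3\le D$.

Restrict the graph to $[2-k,JB]$. For $1\le t<JB$, give weight 1 to the window $W_t=[t-k+1,t]$ and weight 0 to the rest. The neighboring weights are as follows.

- The vertex $t-k+1$ has $nw=\theta$, and the vertices $t$ and $t+1$ have $nw=\theta+1$.
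- Every interior vertex of $W_t$ has $nw\ge\theta+1$. Indeed, the window contains all its neighbors on one side and the consecutive integer on the other side.
- Every vertex to the left of $W_t$ has $nw\le\theta$. The same holds for every $y>t+1$, because $y-1\notin W_t$.

So $(t+1,\,t-k+1)$ is the only admissible pair. It is non-adjacent, and its standard step leads to $W_{t+1}$ and gains 1. From $W_1$, the first $JB-1=\Omega(kh)$ steps are therefore forced, and the error is at least 1 until all of them have been made.

*The other two terms.* Take the disjoint union of a cycle $S$ on $k-1$ vertices and a clique $F$ on $f$ vertices. Give weight 1 to the cycle and to one vertex of $F$. In the cell $(S,F)$, the cycle has $nw=2$ and the clique has $nw\le1$. So every run stays in this cell, whose only stationary member is its center. Each step averages or interchanges two weights of $F$.

Let $f=\omega$. After $t$ steps, at most $t+1$ weights in $F$ are positive. By (3), the error is at least $\frac12\big(\frac1{t+1}-\frac1\omega\big)$. Error at most $1/(2\omega)$ thus requires $t\ge\omega/2-1$.

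Let $f=3$. The deviations from $1/3$ always have the form $(2\sigma,-\sigma,-\sigma)$ up to order, and an averaging replaces $\sigma$ by $-\sigma/2$. By (3), the error after $t$ steps is at least $4^{-t}/3$. Hence $t\ge\log_4(1/(3\varepsilon))$. ∎

## V. RELATED WORK

The objective, the standard step and the form of the error bound are due to Wang et al. [1]. He et al. [4] used vertex swaps, as in our SWAP operation, to find $(\alpha,\beta)$-communities. For $k=1$ the optimization problem is the program of Motzkin and Straus [5], whose optimality conditions were characterized by Gibbons et al. [6]. Lemma 1 adapts the classical shifting of weight between non-adjacent vertices, which also underlies pipage rounding [7].

Two-coordinate methods have been studied for general smooth objectives. Beck [8] gave sublinear rates for a measure of stationarity. Ramesh et al. [9] proved linear rates for greedy rules under a proximal Polyak–Łojasiewicz condition. That condition makes every stationary point globally optimal, so it fails for $L$ in general. For general quadratic programs over a box, finding a KKT point is CLS-complete [10], even with polynomially bounded coefficients [11]. Our bounds rely on the graph being unweighted.

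The closest recent work is by Lu et al. [12], who add $\frac\lambda2\|w\|^2$ to $L$. For non-integral $\lambda>1$, their Frank–Wolfe method with escape steps reaches an integral local maximum of the modified objective in finitely many iterations. It uses $O(k^2n^2)$ escapes for fixed $\lambda\in(1,2)$. Up to an additive constant, the level of a cell is their objective with $\lambda=1$. We use it only to measure progress, while the steps ascend the unmodified $L$, whose maxima can be fractional.

The random exchange in CELL-X is the standard shuffling step behind reservoir sampling [13]. Paying a logarithmic factor to maintain a uniformly random configuration is an idea familiar from randomized paging [14]. The Appendix combines exact averaging of $2^j$ numbers (see Shi et al. [3]) with the bit-by-bit dilution method of Thies et al. [15].

## VI. CONCLUSION

The largest-$\delta$ rule has no iteration bound in terms of the graph, $k$ and $\varepsilon$. Choosing the pairs by looking at the center of a cell restores such a bound, with an additive $O(\log(1/\varepsilon))$ dependence on the accuracy. For 0/1 starts and the parameters of Theorem 3, CELL-X is optimal up to a factor $O(\log\omega)$ among rules using standard steps and exchanges. In the same range, CELL-A is optimal up to a constant factor when $\omega$ is bounded.

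It remains open whether the factor $\log\omega$ is necessary, and how far the factor $\omega$ can be reduced without exchanges. We have not treated directed graphs or the simultaneous optimization of several kernels.

## REFERENCES

[1] L. Wang, T. Lou, J. Tang, and J. E. Hopcroft. Detecting community kernels in large social networks. In *ICDM*, 2011.

[2] J. C. Platt. Sequential minimal optimization: a fast algorithm for training support vector machines. Technical Report MSR-TR-98-14, 1998.

[3] G. Shi, B. Li, M. Johansson, and K. H. Johansson. Finite-time convergent gossiping. arXiv:1206.0992.

[4] J. He, J. Hopcroft, H. Liang, S. Suwajanakorn, and L. Wang. Detecting the structure of social networks using $(\alpha,\beta)$-communities. In *WAW*, 2011.

[5] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 17:533–540, 1965.

[6] L. E. Gibbons, D. W. Hearn, P. M. Pardalos, and M. V. Ramana. Continuous characterizations of the maximum clique problem. *Math. Oper. Res.*, 22(3):754–768, 1997.

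[7] A. A. Ageev and M. I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 8:307–328, 2004.

[8] A. Beck. The 2-coordinate descent method for solving double-sided simplex constrained minimization problems. *J. Optim. Theory Appl.*, 162:892–919, 2014.

[9] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169.

[10] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. arXiv:2311.13738.

[11] A. Deligkas, M. Fasoulakis, and S. D. Ioannidis. The complexity of KKT points of quadratic programs with polynomially-bounded coefficients. arXiv:2611.03945.

[12] Q. Lu, N. D. Sidiropoulos, and A. Konar. On densest $k$-subgraph mining and diagonal loading: optimization landscape and finite-step exact convergence analysis. arXiv:2410.07388.

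[13] J. S. Vitter. Random sampling with a reservoir. *ACM Trans. Math. Softw.*, 11(1):37–57, 1985.

[14] A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator, and N. E. Young. Competitive paging algorithms. *J. Algorithms*, 12(4):685–699, 1991.

[15] W. Thies, J. P. Urbanski, T. Thorsen, and S. Amarasinghe. Abstraction layers for scalable microfluidic biocomputing. *Natural Computing*, 7:255–275, 2008.

## APPENDIX

*Proof of Lemma 3:* If $K$ is a power of two, any $K$ numbers can be made equal as follows. List them with equal values consecutive, and process the dyadic blocks from small to large, averaging the two halves of each block entry by entry. This takes at most $\frac K2\log_2K$ averagings. If there are at most four distinct values, then at most three blocks of each size are initially nonconstant, and at most $3K$ averagings suffice.

This settles the case where $f$ is a power of two. Otherwise let $K$ be the power of two with $f/2<K<f$, and put $j=f-K$. To *fold along* a set $U$ of $j$ entries, first equalize the other $K$ entries, and then equalize $U$ together with $K-j$ of them. Suppose the mean is $p$ and the entries of $U$ sum to $jp-\eta$. The fold leaves only the values $p+\eta/K$ and $p-j\eta/K^2$, whose difference is

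$$|\eta|\,f/K^2. \tag{10}$$

Begin with an arbitrary fold, using at most $f\log_2f$ averagings. Then repeat the following round while two distinct values remain.

1) While one value occurs fewer than $f/3$ times, average each of its copies with a separate copy of the other value. This doubles the smaller class and leaves more than $f/3$ entries in the other class. It takes fewer than $2f/3$ averagings in total. For the rest of the round, rescale the two values to 0 and 1, and let $p\in(0,1)$ be the rescaled mean.

2) Put $i=\lfloor jp\rfloor$, and set aside $i$ ones and $j-1-i$ zeros. Since $j<f/2$, this is less than half of each class. So at least $\beta+1$ entries of each value remain, where $\beta=\lfloor f/6\rfloor$.

3) Write $\lfloor2^\beta(jp-i)\rfloor=\sum_{l=1}^\beta d_l2^{l-1}$ with $d_l\in\{0,1\}$. Choose an unused zero $\alpha$ and an unused one $\alpha'$. For $l=1,\dots,\beta$, average $\alpha$ with an unused entry of value $d_l$, average $\alpha'$ with an unused entry of value $1-d_l$, and then average these two partners with each other. The values of $\alpha$ and $\alpha'$ sum to 1 after each $l$, so both partners end at $1/2$. After at most $f/2$ averagings, $\alpha$ has value $2^{-\beta}\lfloor2^\beta(jp-i)\rfloor$.

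4) Fold along the set formed by $\alpha$ and the entries set aside. Here $0\le\eta<2^{-\beta}$. Each of the two equalizations involves at most four distinct values, so the fold takes at most $6f$ averagings.

A round takes fewer than $8f$ averagings. By (10), it multiplies the range of the values by at most $2^{-\beta}f/K^2$. This factor is $3/4$ for $f=3$ and at most $2^{-\beta-1}$ for $f\ge5$. In both cases it is at most $2^{-f/8}$.

Averaging never increases the range. So $t'$ averagings after the first fold, the range is at most $2^{f/8-t'/64}$. The variance is at most a quarter of the squared range. In the original scale, this gives

$$\frac12\sum_i(w_i-p)^2\le\frac f8\,2^{f/4-t'/32}\le2^{-(t'-16f)/32},$$

which proves the lemma. ∎
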